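# Exact graph cuts on the 4-connected pixel grid by a systolic array, in time linear in the image side and with five guard bits

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper describes a locally connected array, with one cell per pixel, that exactly minimizes a graph-cut energy on an $m\times m$ image with the 4-neighborhood. The interaction costs are arbitrary integers in $[0,U]$, and the data terms are arbitrary integers in $[-U,U]$. The array stops after $O(m)$ clock ticks, whatever the data. Each cell has a fixed number of registers of $\lceil\log_2U\rceil+5$ bits, whatever the image size.

As a consequence, restoration on $K$ grey levels, without blur and with an integer-valued convex potential, is solved exactly in $O(Km)$ ticks, and in $O(m\log K)$ ticks for anisotropic total variation. For fixed $K$ and bounded weights, storage and time are optimal within constant factors among locally connected circuits that read each input once on a fixed schedule. The proofs of correctness and of the word length are given in the appendices.

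**Key-words:** Graph cuts, edge-preserving restoration, systolic arrays, word length

## 1 Introduction

Segmentation and restoration are commonly posed as the minimization of an energy made of one term per pixel and one term per pair of neighbors. Such an energy suggests a machine of the same shape, with a small processor at each pixel, wired to its neighbors only.

Mémin and Risset [20] derived arrays of this kind for edge-preserving reconstruction. Their study brings out three difficulties. Convergence tests are expensive, so the number of iterations must be fixed in advance. The area depends heavily on the word length, which they had to determine by simulation (20 bits for 8-bit images). Finally, the full array is so large that it has to be partitioned. This leads to a basic question: how much time, and how many bits per cell, does a local array need to be *certain* of reaching the minimum?

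The natural setting for this question is the class of energies that can be minimized by graph cuts. It contains binary restoration [10], total variation [7, 13], convex potentials [14], and the elementary moves used for non-convex models [5]. On an $m\times m$ image with the 4-neighborhood, the algorithm of Borradaile, Klein, Mozes, Nussbaum and Wulff-Nilsen [4] finds a cut in $O(m^2\log^3m)$ sequential operations.

Parallel methods have not turned the $m^2$ processors into a comparable guaranteed gain. Push-relabel schemes and their regional variants [25, 26] work well in practice, but their worst-case bounds are large. Distributed interior-point methods [8] give $m^{2+o(1)}$ rounds on the grid. The distributed planar algorithm of [1], which has a single source and sink, gives $\tilde O(m^2)$. Algebraic methods based on matchings [23, 24] are designed for other machine models, need words that grow with the image, and treat capacities in unary.

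We know of no published bound below order $m^2$ for a nearest-neighbor array, although a signal crosses it in $O(m)$ ticks. Time $O(m)$ with cells of constant size is classical for the much simpler problem of connectivity [3, 15, 17].

The purpose of this paper is to show that **exact graph cuts also take $O(m)$ ticks, with cells whose size does not depend on $m$**. The algorithm is deterministic, and its control is independent of the data.

It rests on two observations. First, the node-by-node treatment of a separator in [4] can be recast as an elimination in the $(\min,+)$ algebra and applied to every pixel. It then has the dependence structure of Gaussian elimination. Second, although this elimination handles numbers that grow with $m$, planarity identifies the comparisons that matter, and these can be decided from the low-order bits.

Section 2 presents the energies and the elimination method. Section 3 derives the array, compares its cost with lower bounds, and discusses partitioning. The proofs of the auxiliary statements are collected in the appendices.

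## 2 Minimization by elimination

### 2.1 The energies

Let $S$ be the $m\times m$ lattice, $n=m^2$, and $\mathcal C$ the set of pairs of 4-neighbors. A *binary energy* is a function of a set $T\subseteq S$ of the form

$$B(T)=\sum_{\substack{s\in T,\ r\notin T\\ \langle s,r\rangle\in\mathcal C}}c_{sr}-\sum_{s\in T}b_s, \tag{1}$$

with integers $0\le c_{sr}\le U$ and $|b_s|\le U$, where $U\geq1$. We do not require $c_{sr}=c_{rs}$.

For restoration, the observed image $f$ and the unknown image $w$ take values in $\{0,\dots,K-1\}$, where $K\ge2$ is a power of two. The energy is

$$H(w)=\sum_{s\in S}(w_s-f_s)^2+\sum_{\langle s,r\rangle\in\mathcal C}\alpha_{sr}\,\rho(w_s-w_r). \tag{2}$$

The weights $\alpha_{sr}$ are integers in $[0,\bar\alpha]$. The potential $\rho:\mathbb Z\to\mathbb Z$ is convex and even, with $\rho(0)=0<\rho(1)$. Examples are the quadratic potential, Huber's potential and total variation, $\rho(u)=|u|$.

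Both energies have a least minimizer, for inclusion and for the pixelwise order respectively. The following reduction is known [7, 13, 14]. Appendix C recalls its proof.

**Lemma 1.** *The least minimizer of (2) is obtained from the least minimizers of $K-1$ successive binary energies, with $U=2K+4\bar\alpha\rho(K)$. If $\rho(u)=|u|$, then $\log_2K$ binary energies suffice. Their coefficients at a pixel depend only on the data and the previous results at that pixel and its neighbors.*

### 2.2 Definition of the method

View the pixels as unit squares, and let $G$ be the grid graph formed by their corners and sides. By adding pixels with zero coefficients, we may assume that the number of corners on a side is a power of two. This at most doubles the side.

Each edge of $G$ gives two opposite arcs $e$ and $\bar e$. Put $c(e)=c_{sr}$ if $e$ has pixel $s$ on its left and pixel $r$ on its right. On the image border, put $c=0$ in both directions. Let $\partial T$ be the set of arcs with a pixel of $T$ on their left and none on their right. Functions of arcs are extended to sets and paths by summation. The first term of (1) is then $c(\partial T)$.

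The method inserts the edges of $G$ one by one. Each inserted edge receives an integer $y(e)=-y(\bar e)$, and its arcs receive the lengths

$$\ell(e)=c(e)-y(e).$$

These may be negative, but always

$$0\le \ell(e)+\ell(\bar e)\le2U. \tag{3}$$

The order of insertion is that of nested dissection [19]. The vertex set is halved repeatedly, alternating the two directions, and the resulting rectangles are called *blocks*. A block is built from its two completed halves by inserting, in order, the $k$ edges that join them. We call these edges *rungs* $0,\dots,k-1$. Let $G_t$ be the graph made of the two halves and rungs $0,\dots,t$, and let $D_t(u,v)$ be the length of a shortest path from $u$ to $v$ in $G_t$.

Rung 0 receives $y=0$. Rung $t\ge1$ closes exactly one pixel $s$. Let $e$, from $q$ to $q'$, be the arc of this rung that has $s$ on its left. Let $P$ be the path formed by the other three arcs of $\partial\{s\}$. We set

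$$
\begin{aligned}
x^+&=y(P)+c(e)+D_{t-1}(q',q),\\
x^-&=y(P)-c(\bar e)-D_{t-1}(q,q'),\\
x_s&=\min\big(x^+,\max(x^-,b_s)\big),\\
y(e)&=x_s-y(P).
\end{aligned}\tag{4}
$$

Thus $y(\partial\{s\})=x_s$ is as close to $b_s$ as it can be without creating a negative cycle. This choice is never revised. We call $s$ *positive* if $b_s>x_s$ and *negative* if $b_s<x_s$.

When all edges have been inserted, let $\pi(v)$ be the distance in $G$ from the upper left corner $o$ to $v$. Define the reduced lengths

$$\hat\ell(uv)=\ell(uv)+\pi(u)-\pi(v)\in[0,2U]. \tag{5}$$

Whenever an arc has $\hat\ell>0$, draw an arrow from its left pixel to its right pixel. In the language of planar flows [21], the reduced lengths are residual capacities.

**Proposition 1.** *At every insertion $x^-\le x^+$, and no negative cycle is created. The set $T^*$ of pixels reachable along arrows from the positive pixels, these included, is the least minimizer of (1).*

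The proof is in Appendix A. Blocks of the same size do not interact, so they can all be built simultaneously.

## 3 Derivation of the array

### 3.1 Machine model

The array has $m\times m$ identical cells. Each has a fixed number of registers of $\lambda$ bits. At each tick, a cell reads its own registers and those of its four neighbors, and updates its own through a fixed circuit of adders, comparators and multiplexers. A cell can detect a missing neighbor. It has no address and receives no broadcast other than the clock and the initial reset. Initially, cell $s$ holds $b_s$ and its costs $c_{sr}$.

**Theorem 1.** *There is such an array, with $\lambda=\lceil\log_2U\rceil+5$, that computes the least minimizer of every binary energy (1) in $O(m)$ ticks. The number of registers and the constant in the time bound are absolute. The number of ticks does not depend on the data.*

For fixed $U$, this is a single cellular automaton with finitely many states that works for all image sizes.

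Sections 3.2 to 3.5 prove the theorem. We use four standard facts about arrays with a fixed number of registers per cell.

- **(F1)** By folding, a block of side $k$ simulates an array of side $O(k)$ with constant slowdown. In $O(k)$ ticks, it can translate, reflect or transpose a rectangle of data, or move data between a row and the diagonal.
- **(F2)** In $O(k)$ ticks, a segment of $k$ cells can find its middle, mark off twice its length, or make all its cells change state simultaneously (firing-squad signals [22]).
- **(F3)** A line of $O(k)$ cells implements a stack of depth $k$, with constant response time at one end [12].
- **(F4)** A $k\times k$ array computes the transitive closure of a Boolean matrix of order $k$ in $O(k)$ ticks [11].

After padding and folding, there is one cell per vertex of $G$. Blocks are delimited by one-bit marks. A preliminary pass halves the rows and columns repeatedly. At the middle of each dyadic segment, it leaves a bit telling whether that segment is the first or second half of its parent. Distinct segments have distinct middles, so this takes $O(1)$ bits per cell.

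The marks can then be moved from blocks of side $k$ to the next larger or smaller blocks in $O(k)$ ticks. The program below has two nested loops over block sizes, so two sets of marks suffice. Successive phases are synchronized by (F2). A *step* will mean a fixed number of ticks.

### 3.2 Upward pass: the recurrence equations

We first ignore the word length. Each completed block holds the matrix of distances, within the block, between the vertices of its perimeter.

Consider a block with halves $A$ and $A'$. Let $a_0,\dots,a_N=a_0$ be the walk around the perimeter of $A$ that begins with the endpoints of rungs $0,\dots,k-1$. Let $a'_0,\dots,a'_N$ be its mirror image in $A'$. Then $N<4k$, and the outer face of $G_t$ is bounded by the closed walk

$$a_t,\ a_{t+1},\ \dots,\ a_N,\ a'_N,\ \dots,\ a'_{t+1},\ a'_t. \tag{6}$$

For $t=k-1$, this is the perimeter of the whole block. We say that $a_i$ and $a'_i$ have *index* $i$. Repeated occurrences of a vertex are kept as separate entries.

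The block simulates a work array with cells $(i,j)$, $0\le i,j\le N$. Cell $(i,j)$ holds the four distances from a vertex of index $i$ to a vertex of index $j$.

The matrix $D_0$ is obtained by additions alone. Distances within a half are unchanged by rung 0, and a path from one half to the other must use that rung.

For $t\ge1$, write $D=D_{t-1}$, $a=a_t$ and $a'=a'_t$. A shortest path uses the new rung at most once, so

$$
\begin{aligned}
Z(u,v)&=D(u,a)+\ell(aa')+D(a',v)-D(u,v),\\
Z'(u,v)&=D(u,a')+\ell(a'a)+D(a,v)-D(u,v),\\
D_t(u,v)&=D(u,v)+\min\big(0,Z(u,v),Z'(u,v)\big).
\end{aligned}\tag{7}
$$

We evaluate (7) at the points $(t,i,j)$ with $1\le t\le k-1$ and $t\le i,j\le N$. Its operands are pipelined as follows.

| Quantity used at $(t,i,j)$ | Received from | Originates at |
|---|---|---|
| $D(u,v)$ | $(t-1,i,j)$ | the same cell |
| $D(a,v),\ D(a',v)$ | $(t,i-1,j)$ | $(t,t,j)$ |
| $D(u,a),\ D(u,a')$ | $(t,i,j-1)$ | $(t,i,t)$ |
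| $\ell(aa'),\ \ell(a'a)$ | $(t,i-1,j)$ or $(t,i,j-1)$ | $(t,t,t)$ |

The point $(t,t,t)$ also evaluates (4). It receives the value of $y$ on the previous rung from $(t-1,t-1,t-1)$. Its other operands have been placed on the diagonal beforehand by (F1).

All dependence vectors are constant. We assign the point $(t,i,j)$ to cell $(i,j)$ at step $t+i+j$, which is the classical schedule for Gaussian elimination [16]. The computation ends after $O(k)$ steps.

By (F1), the values $y$ and $x_s$ are then sent back to their places in the image, and the new perimeter matrix is rearranged for the next merge. The matrices of the halves are discarded. Building a block of side $k$ from single vertices therefore takes $O(k+k/2+\cdots)=O(k)$ ticks, with a fixed number of registers per cell.

### 3.3 Word length

Distances can be of order $mU$. We store them, and the values $y$, only modulo $2^\lambda$. Additions are unaffected. An integer known to have absolute value less than $16U$ is read correctly from its residue in two's complement.

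Lipton and Lopresti [18] used residues in this way for string comparison, where the quantities compared are always close. Here $Z$ and $Z'$ can be large, and a large positive value may look negative. We remove the ambiguity by considering the *detour*

$$\Delta(u,v)=D(u,a)+D(a,v)-D(u,v)\ \ge0 .$$

Let $u,v$ have indices $i,j\ge t$. When both exceed $t$, define the *predecessor* of $(u,v)$ to be $(u^-,v)$ if $i\le j$, and $(u,v^-)$ otherwise. Here $u^-$ and $v^-$ denote the preceding vertices on the respective perimeter walks.

**Lemma 2.** *At the insertion of rung $t\ge1$:*

1. *$|x^-|\le4U$ and $|x^+|\le4U$;*
2. *$Z-\Delta$ and $Z'-\Delta$ lie in $[-6U,8U]$;*
3. *if $\min(i,j)=t$, then $\Delta(u,v)\le6U$;*
4. *otherwise, $\Delta(u,v)$ exceeds the detour of the predecessor by an amount in $[0,2U]$.*

The proof is in Appendix B. Item 1 shows that (4) can be evaluated on residues.

For (7), we add one flag per pair, which records whether $\Delta(u,v)\le6U$. By item 3, the flag is set on the pivot row and column. Elsewhere, item 4 gives the following rule:

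- If the flag of the predecessor is clear, the flag of $(u,v)$ is clear.
- If it is set, then $0\le\Delta(u,v)\le8U$, so the test can be made on the residue.

Now apply item 2. If the flag is clear, then $Z,Z'>0$ and the distance is unchanged. If it is set, then $Z$ and $Z'$ lie in $[-6U,14U]$ and are read correctly.

The flag of the predecessor comes from $(t,i-1,j)$ or $(t,i,j-1)$. The schedule is therefore unchanged.

### 3.4 Downward pass

We next compute $\pi$ modulo $2^\lambda$. On the perimeter of the whole grid, it is a row of the last distance matrix.

Suppose that $\pi$ is known on the perimeter of a block, that is, for indices at least $k-1$. We run the upward pass again inside this block. It depends only on data in the block, so it reproduces the same values. At its end, cell $(i,t)$ of the work array holds its four entries of $D_t$, for every $t\le k-1$ and $i\ge t$.

**Lemma 3.** *Let $v$ have index $t\le k-2$. For $u$ of index greater than $t$, put $h(u)=\pi(u)+D_t(u,v)$. Then*

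$$\pi(v)=\min_u h(u). \tag{8}$$

*Along either perimeter walk, consecutive values of $h$ differ by at most $2U$ in absolute value. For $u$ of index $t+1$, we have $h(u)\le\pi(v)+4U$.*

The proof is in Appendix B. Equation (8) is a triangular system, which we solve for $t=k-2,\dots,0$ on a row of cells called *heads*. Head $t$ has its own line of cells, from which it pops its column of distances by (F3).

Head $t$ examines the indices $i=N,\dots,t+1$, taking index $i$ at step $(N-i)+(k-t)$. It passes the corresponding values of $\pi$ to head $t-1$. Head $t+1$ finishes two steps before head $t$ needs its result, so the schedule is valid.

It remains to take a minimum from residues. For each of its two targets $v$, and each of the two walks, the head maintains

$$g=(\text{current value of }h)-(\text{least value of }h\text{ seen so far}).$$

The update is $g\leftarrow\max(0,g+\delta)$, where $\delta$ is the increment of $h$. Since $|\delta|\le2U$, it is read correctly.

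The counter $g$ may become large. Its low-order word stays in the head, and its high-order part is the height of a stack of tokens in the head's line. A carry pushes a token and a borrow pops one. A borrow on an empty stack resets $g$ to zero. Each update takes constant time by (F3).

At the end, Lemma 3 shows that $g\le4U$ and that the minima along the two walks differ by at most $4U$. The head can therefore compare them and output $\pi(v)$ modulo $2^\lambda$.

After $O(k)$ ticks, $\pi$ is known on the perimeters of both halves, which are then treated simultaneously. Summed over block sizes, the downward pass takes $O(m)$ ticks, including all recomputations.

### 3.5 Reading the cut

By (5), the reduced lengths are read correctly from their residues. Each cell thus knows the arrows leaving its pixel, and whether that pixel is positive.

Reachability is computed by a Boolean version of the same dissection, now applied to pixels. Add one extra node, with arrows to all positive pixels. Each block keeps the reachability relation, within the block, among this node and its perimeter pixels. To merge two halves, add the arrows between them and apply (F4).

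On the way down, suppose that membership in $T^*$ is known on the perimeter of a block. A pixel on the perimeter of a half belongs to $T^*$ exactly when it is reachable, within the block, from the extra node or from a perimeter pixel of $T^*$. Recomputing the closure for the block decides this in $O(k)$ ticks.

Hence $T^*$ is found in $O(m)$ ticks. With Proposition 1, this proves Theorem 1. ∎

### 3.6 Area, time and partitioning

Combining Theorem 1 with Lemma 1 gives the result for restoration. The cells now also need a table or an arithmetic unit for evaluating $\alpha_{sr}\rho(\cdot)$, except in the case of total variation.

**Theorem 2.** *Under the assumptions of Section 2.1, the least minimizer of (2) is computed in $O(Km)$ ticks, by cells with a fixed number of registers of $\lceil\log_2(2K+4\bar\alpha\rho(K))\rceil+5$ bits. If $\rho(u)=|u|$, then $O(m\log K)$ ticks suffice.*

One may ask whether a different layout, or a smaller array through which the image is streamed, could do better. Define a *local circuit* to be any deterministic synchronous system of cells at points of $\mathbb Z^2$, each storing at most $\beta$ bits and reading only its neighbors. The cell rules are arbitrary. Each input word is written once into a cell, and each output word is read from a cell, at places and ticks fixed in advance.

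**Theorem 3.** *Let $\bar\alpha\ge3$. Suppose that a local circuit computes the least minimizer of (2), for all $f$ and $\alpha$, within $\tau$ ticks. Then it stores at least $n\log_2K$ bits, and*

$$\beta(4\tau+1)^2\ge n\log_2K .$$

The proof, in Appendix C, follows classical arguments for VLSI lower bounds [2, 6].

If $\bar\alpha$ and $\rho(K)$ are bounded by a polynomial in $K$, our array stores $O(\log K)$ bits per pixel, which is optimal. With cells of this size, $\Omega(m)$ ticks are necessary. The time is therefore optimal for fixed $K$, and within a factor $O(\log K)$ of optimal for total variation.

Under this input convention, partitioning cannot remove the frame store. It can still reduce the number of processors. Given an external frame store, a $p\times p$ array with $p\le m$ loads a tile of cell states through its border in $O(p)$ ticks. It runs for $p/4$ ticks and writes back the central square of side $p/2$, whose states are exact. Covering the image with such squares simulates $p/4$ ticks of the full array. An exact cut then takes $O(m^3/p^2)$ ticks, with the same word length.

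## 4 Conclusion

On the 4-connected grid, exact graph cuts need no convergence test, no broadcast, and no word length that grows with the image. Their running time is proportional to the time a signal takes to cross the array. The main computation is a system of uniform recurrences, of the kind handled by the synthesis methods used in [20].

The result has several limits. The array does $O(m^3)$ operations in total, more than the sequential algorithm of [4]. The constants have not been optimized, and no circuit has been synthesized. Planarity is essential, so blur, the 8-neighborhood and vector-valued fields are not covered.

We also make no claim about global minima for non-convex estimators such as Cauchy's. For these, the array solves exactly the subproblems of the usual methods: the graph-cut moves of [5] with integer costs, and the reweighted least squares step on $K$ grey levels with integer weights.

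It remains open whether the factor $K$ in Theorem 2 can be replaced by a power of $\log K$ for every convex potential.

## A Correctness of the elimination

**Proof of Proposition 1.** We first show by induction that there is no negative cycle. Rung 0 joins two separate components, so the only new simple cycle is $e\bar e$, which is non-negative by (3).

For $t\ge1$, the induction hypothesis gives

$$x^+-x^-=c(e)+c(\bar e)+D_{t-1}(q,q')+D_{t-1}(q',q)\ge0 .$$

Hence $x^-\le x_s\le x^+$, and (4) yields

$$
\begin{aligned}
\ell(e)+D_{t-1}(q',q)&=x^+-x_s\ge0,\\
\ell(\bar e)+D_{t-1}(q,q')&=x_s-x^-\ge0 .
\end{aligned}\tag{9}
$$

Together with (3), this shows that every new simple cycle is non-negative. In particular, $\pi$ is well defined. The triangle inequality gives $\hat\ell\ge0$, and (3) then gives $\hat\ell\le2U$. On border edges, both reduced lengths vanish, since their sum is zero.

Next we show that **no chain of arrows leads from a positive pixel to a negative one**. Order the pixels by the time at which they are closed, breaking ties arbitrarily.

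Let $s$ be positive, so that $x_s=x^+$. By (9), the arc $e$ and a simple shortest path from $q'$ to $q$ in $G_{t-1}$ form a simple cycle of length zero. The arc $e$ has $s$ on its left and the outer face of $G_t$ on its right. The cycle therefore runs counterclockwise around a set of pixels that contains $s$. All these pixels are bounded faces of $G_t$, so they were closed no later than $s$.

The lengths on this cycle never change afterwards. Its reduced lengths are non-negative and sum to zero, so they all vanish. No arrow leaves the enclosed set. Thus every pixel reachable from $s$ was closed no later than $s$.

If $r$ is negative, the second identity in (9) gives in the same way a clockwise cycle of length zero around $r$. No arrow enters the enclosed set. Thus every pixel from which $r$ is reachable was closed no later than $r$.

A chain from $s$ to $r$ would place each of these pixels no later than the other. This is impossible, since they are distinct.

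Finally, antisymmetry of $y$ gives $y(\partial T)=\sum_{s\in T}x_s$. The set $\partial T$ has as many arcs entering as leaving each vertex, so $\ell(\partial T)=\hat\ell(\partial T)$. Therefore

$$B(T)=\hat\ell(\partial T)+\sum_{s\in T}(x_s-b_s)\ \ge\ \sum_{s\ \mathrm{positive}}(x_s-b_s).$$

Equality holds exactly when no arrow leaves $T$, and $T$ contains every positive pixel and no negative one. The set $T^*$ has these properties and is contained in every set that has them. ∎

## B Bounds on the quantities compared

We use the following consequence of (3). If two vertices are joined by a path of $d$ edges, their distances in the two directions sum to at most $2dU$.

**Proof of Lemma 2.**

*Item 1.* We have $D(q',q)\le\ell(P)=c(P)-y(P)$, so $x^+\le c(e)+c(P)\le4U$. The reverse path gives $x^-\ge-4U$. Since $x^-\le x^+$, both bounds follow.

*Item 2.* The vertices $a$ and $a'$ are joined by three edges in $G_{t-1}$, so

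$$R:=D(a,a')+D(a',a)\le6U.$$

By (9) and item 1, the numbers

$$\gamma=\ell(aa')+D(a',a),\qquad \gamma'=\ell(a'a)+D(a,a')$$

lie in $[0,8U]$. The triangle inequality gives

$$
\begin{aligned}
Z-\Delta&=\ell(aa')+D(a',v)-D(a,v)\in[\gamma-R,\ \gamma],\\
Z'-\Delta&=\ell(a'a)+D(u,a')-D(u,a)\in[\gamma'-R,\ \gamma'].
\end{aligned}
$$

Both intervals are contained in $[-6U,8U]$.

*Item 3.* If $u$ or $v$ is $a$, the detour is zero. If $u$ or $v$ is $a'$, the triangle inequality bounds it by $R$.

*Item 4.* Suppose that $t<i\le j$. The other case is obtained by reversing all arcs. We have

$$\Delta(u,v)-\Delta(u^-,v)=\big[D(u,a)-D(u^-,a)\big]+\big[D(u^-,v)-D(u,v)\big]. \tag{10}$$

The brackets are at most $\ell(uu^-)$ and $\ell(u^-u)$ respectively. Their sum is at most $2U$.

The lower bound is the Monge property of planar distances [9]. By (6), the vertices $a,u^-,u,v$ occur in this cyclic order on the outer face of $G_{t-1}$, for one of its two orientations. A shortest path from $u$ to $a$ therefore shares a vertex with a shortest path from $u^-$ to $v$. This remains true if the outer walk repeats vertices, as one sees by attaching a pendant edge at each of the four occurrences.

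Exchanging the two paths at a common vertex gives walks from $u$ to $v$ and from $u^-$ to $a$. Since there is no negative cycle,

$$D(u,a)+D(u^-,v)\ge D(u,v)+D(u^-,a).$$

Hence (10) is non-negative. ∎

**Proof of Lemma 3.** The triangle inequality gives $h(u)\ge\pi(v)$.

An edge outside $G_t$ that touches the block is either a later rung or an edge leaving the block. Its endpoints in the block therefore occur with an index greater than $t$. Also, $o$ lies outside the block or on its perimeter. A shortest path from $o$ to $v$ consequently contains a vertex of index greater than $t$. After the last such vertex $u$, it stays in $G_t$. For this vertex $h(u)=\pi(v)$, which proves (8).

For consecutive vertices $u,u'$ of a perimeter walk,

$$\pi(u')-\pi(u)\le\ell(uu'),\qquad D_t(u',v)-D_t(u,v)\le\ell(u'u).$$

Thus $h(u')-h(u)\le2U$, and the same holds with $u$ and $u'$ exchanged.

If $u$ has index $t+1$, it is joined to $v$ by at most two edges of $G_t$. Hence

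$$h(u)\le\pi(v)+D_t(v,u)+D_t(u,v)\le\pi(v)+4U. \qquad ∎$$

## C Grey levels and lower bounds

**Proof of Lemma 1.** Write $\vee$ and $\wedge$ for the pixelwise maximum and minimum. For integer images $w,w'$ and $d\in\{0,1\}$, we claim that

$$H\big((w-d)\vee w'\big)+H\big(w\wedge(w'+d)\big)\le H(w)+H(w'). \tag{11}$$

The images on the left are $w'+\delta$ and $w-\delta$, where $\delta=\max(0,w-w'-d)$. Each $\delta_s$ lies between 0 and $(w-w')_s$. Each $\delta_s-\delta_r$ lies between 0 and $(w-w')_s-(w-w')_r$. Convexity gives (11) term by term.

With $d=0$, (11) shows that $H$ has a least minimizer $w^j$ on $\{0,\dots,j\}^S$. Apply (11) with $w=w^{j+1}$ and $w'=w^j$.

- For $d=0$, the first term is at least $H(w^{j+1})$. So $w^{j+1}\wedge w^j$ is optimal at level $j$, and $w^j\le w^{j+1}$.
- For $d=1$, the first term is at least $H(w^j)$. So $w^{j+1}\wedge(w^j+1)$ is optimal at level $j+1$, and $w^{j+1}\le w^j+1$.

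Thus $w^{j+1}=w^j+z$, where $z$ is the least minimizer of $H(w^j+z)$ over binary images. We start from $w^0=0$.

For a pair $\langle s,r\rangle$, put $u=w^j_s-w^j_r$ and $\gamma_\pm=\alpha_{sr}(\rho(u\pm1)-\rho(u))$. Up to a constant, its contribution is

$$\gamma_+(z_s-z_r)+(\gamma_++\gamma_-)\,z_r(1-z_s),$$

and $\gamma_++\gamma_-\ge0$ by convexity. The problem therefore has the form (1), with the stated value of $U$.

For total variation, define

$$B_j(T)=\sum_{s\in T}(2j-1-2f_s)+\sum_{\substack{s\in T,\ r\notin T\\ \langle s,r\rangle\in\mathcal C}}\alpha_{sr}.$$

Then $H(w)=H(0)+\sum_{j=1}^{K-1}B_j(\{w\ge j\})$. Let $T_j$ be the least minimizer of $B_j$. For $j<j'$,

$$B_{j'}(T_j\cap T_{j'})+B_j(T_j\cup T_{j'})\le B_{j'}(T_{j'})+B_j(T_j),$$

so $T_{j'}\subseteq T_j$. These sets are therefore the level sets of the least minimizer of $H$.

Suppose that some leading bits of this minimizer are known, and group the pixels by those bits. In each group, the next bit is membership in $T_j$, where $j$ is the first level of the upper half of the group's range. Membership in $T_j$ is already known for all other groups. Pairs joining different groups thus become single-pixel terms, and all groups can be treated together as one binary energy. Each cut supplies one more bit. ∎

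**Proof of Theorem 3.** Let $f_s$ be a datum written last among the grey levels, at tick $t_0$ and in cell $z$. We first show that changing $f_s$ alone can change every output.

Give weight 3 to the pairs along a path that snakes through all pixels, and weight 0 to the other pairs. Along this path, skipping $s$, let the data be $1,0,1,0,\dots$, and take $f_s\in\{0,1\}$. Truncating an image at 1 lowers its energy unless it is already binary, so every minimizer is binary. The corresponding energy (1) has $b_r=2f_r-1$.

The sum of $b$ over an interval of the path is at most 2. A nonempty proper subset made of $d$ maximal intervals cuts at least $d$ pairs, so its energy is at least $3d-2d>0$. Every minimizer is therefore constant.

The sum of all the $b_r$ is at most 0 if $f_s=0$, and positive if $f_s=1$. The least minimizer is identically 0 in the first case and identically 1 in the second.

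The schedule is fixed in advance. Hence, for every input, all outputs are read at tick $t_0$ or later, within distance $\tau$ of $z$.

Now take all weights equal to zero. The output is then $f$, which has $K^n$ possible values. It is determined by the states at tick $t_0$, just after writing, of the cells within distance $2\tau$ of $z$. These cells must store at least $n\log_2K$ bits, and there are at most $(4\tau+1)^2$ of them. ∎
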